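# A Strongly Consistent Procedure over All Partitions for Determining the Number of Regression Models in Regression Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion for the number of regression models is proposed, and its minimizer over all partitions of the data is shown to be strongly consistent. The true partition is arbitrary and nonrandom, and each model has its own unknown error distribution, with no moment or shape condition. We assume independent errors, distinct slopes, and covariates that do not concentrate near a few hyperplanes or escape to infinity in any cluster. With suitable tuning, the smallest cluster need only be of larger order than $\sqrt{n\log\log n}$, or of larger order than $\sqrt n$ for consistency in probability. The last threshold is minimax optimal. Equal slopes are treated under an identifiability condition, for clusters of order $n$ and diffuse covariates.

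## 1. Introduction

In regression clustering, the observations come from several linear models, and neither the membership of an observation nor the number $k_0$ of models is known. Shao and Wu [1] proposed to estimate $k_0$ by minimizing a penalized residual sum of squares over partitions. Rao, Wu, and Shao [2] replaced the square by a convex function and called the resulting criterion MR-C. A review and algorithms are given in [3].

The main result of [2] concerns one nested sequence of partitions, fixed in advance, with $k\ne k_0$ classes. It states that this sequence eventually has a larger criterion value than the true partition. The estimator, however, searches all partitions, and [2, Remark 4.3] notes that the argument does not cover this search. In fact the conclusion itself then fails: with an intercept and continuous errors, MR-C eventually selects the largest number of classes allowed (Proposition 5.1). The cause is the familiar bias of fitted classifications [4].

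Consistent estimators of the order of a mixture are well developed when the components are parametric. Keribin [5] treats penalized likelihood, and Gassiat and van Handel [6] remove the upper bound on the order and reach penalties of order $\log\log n$. Nguyen and Nguyen [7] weaken the regularity conditions and cover regression mixtures. Gassiat and Naulet [8] give minimax results for Gaussian location mixtures. For regression with a nonrandom partition and normal errors, Hennig [9] relates identifiability to the number of hyperplanes needed to cover the covariates.

With unspecified errors, Hunter and Young [10] and Ma et al. [11] prove identifiability and construct estimators for constant mixing proportions and a given number of components. Kitamura and Laage [12] also identify the number of components, and for two components they allow proportions that depend on the covariates. These results do not provide an estimator of $k_0$ in the model of [2], where both the partition and the error distributions are unspecified.

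In this paper we keep the form of MR-C, a sum over classes plus a penalty, and change the measure of fit. For distinct slopes and a spread-out design, Theorem 4.1 strengthens the result of [2] in three ways.

1. The comparison holds simultaneously for all partitions, with no upper bound on the number of classes. The estimator itself is therefore strongly consistent.
2. No condition is placed on the error distributions.
3. The clusters need not contain a positive fraction of the data. With suitable tuning, any size of larger order than $\sqrt n$ is detected with probability tending to one. No procedure does this uniformly at size of order $\sqrt n$.

The measure of fit is a variant of the kernel dependence measure of Gretton et al. [13]. That measure has been minimized to fit a regression [14] and to form clusters within which variables are independent [15]. Selecting the smallest order that fits within sampling error goes back at least to Henna [16], and transforms in the response are used for identification in [12]. Our main new tool is Lemma A.3, a deterministic inequality showing that a component cannot be imitated by classes with other slopes, however large those classes are and however they are chosen.

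Section 2 defines the criterion and Section 3 gives the assumptions. Section 4 contains the consistency theorems, and Section 5 two negative results. The lemmas are proved in the appendix.

## 2. Notation and preliminaries

We observe $(z_j,y_j)$, $j=1,\dots,n$, with nonrandom $z_j\in\mathbb R^d$. Each object has a nonrandom label, and the labels define the true partition $\Pi^0=\{\mathcal O_1,\dots,\mathcal O_{k_0}\}$ of $\{1,\dots,n\}$. The model is

$$y_j=z_j'\beta_l+e_j,\qquad j\in\mathcal O_l. \tag{2.1}$$

The errors are independent, and those in $\mathcal O_l$ have law $F_l$ and characteristic function $\phi_l$. This is the model of [2] with regressors $(1,z_j')'$, the intercepts being absorbed into the $F_l$. The quantities $d\ge1$, $k_0$, $\beta_l$, and $F_l$ do not depend on $n$. Put $n_l=|\mathcal O_l|$ and $n_*=\min_l n_l$.

Let $\gamma_r$ be the law of $r$ independent standard Cauchy variables. For a finitely supported complex measure $\alpha$ on $\mathbb R^r$, put

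$$\|\alpha\|^2=\int|\widehat\alpha(u)|^2\,\gamma_r(du),\qquad \widehat\alpha(u)=\int e^{iu'z}\alpha(dz).$$

This norm comes from an inner product, is at most the total variation, and is invariant under permutations of coordinates. By Parseval's identity, $\|\alpha\|$ is the supremum of $|\int f\,d\alpha|$ over $f\in C_c^\infty$ with $2^{-r}\sum_J\|\partial_Jf\|_{L^2}^2\le1$. Here $\partial_J$ differentiates once in each coordinate of $J\subseteq\{1,\dots,r\}$. The definition and Leibniz's rule give

$$\|\alpha\otimes\tilde\alpha\|=\|\alpha\|\,\|\tilde\alpha\|,\qquad \|f\alpha\|\le C\|f\|_{C^r}\|\alpha\|. \tag{2.2}$$

For measures supported in a fixed ball, the $C^r$ norm may be taken over a slightly larger ball, and in addition

$$\Big|\int f\,d\alpha\Big|\le C\|f\|_{C^r}\|\alpha\|. \tag{2.3}$$

Let $\mathcal F$ be a class of laws containing every $F_l$. The class of all laws is allowed. For a set $\mathcal C$ of objects, a slope $b$, and a law $G$ with characteristic function $g$, define

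$$S_t(\mathcal C,b,G)=\sum_{j\in\mathcal C}\big\{e^{it(y_j-z_j'b)}-g(t)\big\}\delta_{z_j},\qquad D(\mathcal C,b,G)^2=\int\|S_t(\mathcal C,b,G)\|^2\gamma_1(dt).$$

An M-estimator makes one score of the residuals orthogonal to the regressors. The quantity $D$ measures how far the whole family of bounded scores $e^{itr}-g(t)$ is from being orthogonal to all the functions $e^{iu'z}$.

Choose constants $A_n>0$ and $B_n\ge1$, and a strictly increasing function $q$. Put

$$D(\mathcal C)=\min_{|b|\le B_n}\ \inf_{G\in\mathcal F}D(\mathcal C,b,G).$$

The infimum is continuous in $b$, so the minimum is attained. Any minimizer is called a fitted slope of $\mathcal C$. For a partition $\Pi_k=\{\mathcal C_1,\dots,\mathcal C_k\}$, let

$$Q_n(\Pi_k)=\frac1n\sum_{s=1}^kD(\mathcal C_s)^2+q(k)A_n,\qquad \widehat k_n=\arg\min_{1\le k\le n}\ \min_{\Pi_k}Q_n(\Pi_k). \tag{2.4}$$

We call this the independence discrepancy criterion, ID-C. Finally, put

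$$q_0=q(k_0+1)-q(k_0),\qquad V_n^2=\sum_{l=1}^{k_0}D(\mathcal O_l,\beta_l,F_l)^2.$$

## 3. Assumptions

Hyperplanes are affine throughout. The main theorem uses the following assumptions.

**(S)** The slopes $\beta_1,\dots,\beta_{k_0}$ are distinct.

**(X′)** There is a constant $\eta\in(0,1]$ with the following property. For every $l$ and any $M=((2k_0)!)^2$ hyperplanes in $\mathbb R^d$, at least $\eta n_l$ of the points $z_j$, $j\in\mathcal O_l$, have norm at most $1/\eta$ and distance at least $\eta$ from each hyperplane.

**(Z′)** $\liminf q_0A_n/\log\log n>1$, and $B_n\ge\max_l|\beta_l|$ for large $n$.

**(A′)** $B_n^N\sqrt{nA_n}/n_*\to0$ for every fixed $N$.

*Remark 3.1.* Assumptions (A) and (Z) of [2] require $n_*\ge a_0n$, $A_n/n\to0$, and $A_n/\log\log n\to\infty$. They imply (A′) and (Z′) if $B_n=\log(n/A_n)$ for large $n$. No bound on the slopes need be known when $B_n\to\infty$.

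*Remark 3.2.* Assumption (X) of [2] places the eigenvalues of the normalized Gram matrix of $(1,z_j')'$ in an interval $[a_1,a_2]$ with $a_1>0$, for every large subset of a component. It implies (X′) for large $n$, even if it is imposed only on subsets containing a fraction at least $1/(4M)$ of a component.

Indeed, the upper bound puts half of each component in a fixed ball. If (X′) failed for a small $\eta$, then at least $n_l/(4M)$ points of some component would lie within $\eta$ of one hyperplane. Their normalized Gram matrix would have an eigenvalue at most $\eta^2<a_1$.

For equal slopes we use two further assumptions.

**(X″)** The empirical distributions of $z_1,\dots,z_n$ are tight, and each of their weak limit points gives mass zero to every hyperplane.

**(I)** Let $(\mu_1,\dots,\mu_{k_0})$ be any joint weak limit point of the measures $n^{-1}\sum_{j\in\mathcal O_l}\delta_{z_j}$. For each true slope $b$, with $I_b=\{l:\beta_l=b\}$, the measure $\sum_{l\in I_b}\mu_l\otimes F_l$ is not a sum of fewer than $|I_b|$ products $\nu\otimes G$ with $\nu\ge0$ and $G\in\mathcal F$.

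## 4. Limiting behavior of the criterion ID-C

**Theorem 4.1.** *Suppose that (S) holds.*

*(a) There are constants $C$ and $N$, depending only on $d,k_0,\eta,q$, the slopes, and the error laws, with the following property. Fix $n$, and suppose that (X′) holds, $q_0A_n\ge1$, $B_n\ge\max_l|\beta_l|$, and*

$$n_*\ge CB_n^N\sqrt{nA_n}. \tag{4.1}$$

*Then, with probability at least $1-\exp\{-(\sqrt{q_0A_n}-1)^2\}$,*

$$Q_n(\Pi_k)>Q_n(\Pi^0)\quad\text{for every }k\ne k_0\text{ and every partition }\Pi_k. \tag{4.2}$$

*On this event $\widehat k_n=k_0$.*

*(b) Suppose that (A′) and (Z′) hold, and that (X′) holds with the same $\eta$ for all large $n$. Then, almost surely, (4.2) holds for all large $n$. Moreover, the fitted slopes of any minimizing partition, suitably numbered, satisfy*

$$|\widehat b_l-\beta_l|=O\big(\sqrt{n\log\log n}\,/\,n_l\big)\quad\text{a.s.} \tag{4.3}$$

*Proof.* Let $E_n=\{V_n^2<q_0nA_n\}$. By Lemma A.1, $E_n$ has at least the probability stated in (a). Under (Z′) it occurs for all large $n$ almost surely. We argue deterministically on $E_n$, under the hypotheses of (a). Note that

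$$Q_n(\Pi^0)\le V_n^2/n+q(k_0)A_n. \tag{4.4}$$

*Case 1: $k>k_0$.* The first term of (2.4) is nonnegative, so $Q_n(\Pi_k)\ge q(k_0+1)A_n>Q_n(\Pi^0)$.

*Case 2: $k\le k_0$.* Let $\Pi_k$ have fitted slopes $b_1,\dots,b_k$, and put $B=\max(1,|b_1|,\dots,|b_k|)$. Fix $\Delta\in(0,1]$ such that the open balls $\mathcal B_l$ with centers $\beta_l$ and radius $\Delta$ are disjoint. We claim that, if $\mathcal B_l$ contains $b_s$ for at most one $s$, then

$$n_l\min_s|b_s-\beta_l|\le C_1B^N\Big(\sum_sD(\mathcal C_s)+V_n\Big). \tag{4.5}$$

Take any $G_s\in\mathcal F$, with characteristic functions $g_s$. Put $\nu_s=\sum_{j\in\mathcal C_s}\delta_{z_j}$ and $\nu_a^0=\sum_{j\in\mathcal O_a}\delta_{z_j}$. Splitting $\sum_je^{it(y_j-z_j'\beta_l)}\delta_{z_j}$ according to each of the two partitions gives

$$\sum_{a=1}^{k_0}e^{itz'(\beta_a-\beta_l)}\{\phi_a(t)\nu_a^0+S_t(\mathcal O_a,\beta_a,F_a)\}=\sum_{s=1}^ke^{itz'(b_s-\beta_l)}\{g_s(t)\nu_s+S_t(\mathcal C_s,b_s,G_s)\}. \tag{4.6}$$

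Choose $\theta_0>0$ such that $\theta_0(1+2\max_a|\beta_a|)\le1$ and every $|\phi_a|$ is at least $1/2$ on $[0,\theta_0]$. Put $\theta=\theta_0/B$. Let $L_t$ be the linear span of the $k+k_0-1$ measures

$$e^{itz'(b_s-\beta_l)}\nu_s\quad(1\le s\le k),\qquad e^{itz'(\beta_a-\beta_l)}\nu^0_a\quad(a\ne l).$$

For $0\le t\le\theta$, the exponentials in (4.6) are uniformly bounded multipliers by (2.2). Solving (4.6) for $\nu_l^0$ therefore gives

$$\operatorname{dist}(\nu_l^0/n_l,L_t)\le\frac C{n_l}\Big(\sum_s\|S_t(\mathcal C_s,b_s,G_s)\|+\sum_a\|S_t(\mathcal O_a,\beta_a,F_a)\|\Big).$$

The Cauchy density is at least $1/(2\pi)$ on $[0,1]$. Apply the Cauchy–Schwarz inequality and then take the infimum over the $G_s$, to obtain

$$\int_0^1\operatorname{dist}(\nu_l^0/n_l,L_{\theta t})\,dt\le\frac C{n_l\sqrt\theta}\Big(\sum_sD(\mathcal C_s)+V_n\Big).$$

Now apply Lemma A.3 with $\mu=\nu_l^0/n_l$, $m=k+k_0-1$, and $\delta=\theta\Delta$. The vectors in that lemma are $\theta(b_s-\beta_l)$ and $\theta(\beta_a-\beta_l)$, $a\ne l$, with the fitted slope nearest to $\beta_l$ listed first. All have norm at most 1, and all but the first have norm at least $\delta$. The condition on $\mu$ follows from (X′). Since $\theta=\theta_0/B$, the lemma proves (4.5).

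Suppose now that $Q_n(\Pi_k)\le Q_n(\Pi^0)$. By (4.4),

$$\sum_sD(\mathcal C_s)^2\le V_n^2+\{q(k_0)-q(k)\}nA_n. \tag{4.7}$$

The right side of (4.5) is then at most $C_2B_n^N\sqrt{nA_n}$. This is less than $n_*\Delta$ if the constant in (4.1) is large enough. Hence every $\mathcal B_l$ contains a fitted slope. The balls are disjoint, so $k=k_0$. This proves (4.2).

Each ball now contains exactly one fitted slope, so $B\le1+\max_l|\beta_l|$. Also, (4.7) reduces to $\sum_sD(\mathcal C_s)^2\le V_n^2$. A second application of (4.5) gives $|\widehat b_l-\beta_l|\le CV_n/n_l$.

In (b), the hypotheses of (a) hold for all large $n$. Thus (4.2) holds eventually, and (4.3) follows from Lemma A.1. ∎

*Remark 4.2.* Let $q(k)=k$, and let $m_n$ be the smallest cluster size that one wishes to detect.

- If $m_n/\sqrt n\to\infty$, take $A_n=B_n=\log(m_n^2/n)$. Part (a) gives $P(\widehat k_n=k_0)\to1$, uniformly over designs and true partitions that satisfy $n_*\ge m_n$ and (X′) with a given $\eta$.
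- If $m_n/\sqrt{n\log\log n}\to\infty$, take $A_n=c\log\log n$ with any $c>1$, and $B_n=\log\{m_n^2/(nA_n)\}$. Part (b) applies whenever $n_*\ge m_n$.
- The single choice $A_n=2\log\log n$, $B_n=\log\log n$ covers $n_*\ge\sqrt n(\log n)^\epsilon$ for every $\epsilon>0$.

*Remark 4.3.* Changing one response changes $V_n$ by at most $\sqrt2$, and the proof is deterministic on $E_n$. The strong consistency of $\widehat k_n$ in (b) therefore survives the replacement of $o(\sqrt{nA_n})$ responses by arbitrary values.

We next allow equal slopes, for which the choice of $\mathcal F$ matters.

**Theorem 4.4.** *Suppose that $n_*\ge a_0n$ for large $n$, where $a_0>0$, that $\mathcal F$ is closed under weak convergence, and that (A′), (Z′), (X″), and (I) hold. Then, almost surely, (4.2) holds for all large $n$.*

*Proof.* Case 1 is unchanged. Work on the event of probability one on which $E_n$ holds eventually and the empirical law of the errors in each component converges. On this event the empirical laws of the $(z_j,y_j)$ are tight.

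Suppose that, along a subsequence, there are partitions with a fixed $k<k_0$ and $Q_n(\Pi_k)\le Q_n(\Pi^0)$. By (4.7), each class $\mathcal C$ has a slope $b_n$ with $|b_n|\le B_n$ and a law $G_n\in\mathcal F$ such that $D(\mathcal C,b_n,G_n)^2=O(nA_n)$. Pass to a further subsequence along which $n^{-1}\sum_{j\in\mathcal C}\delta_{(z_j,y_j)}$ converges for every fitted class and every true class.

Consider a fitted class whose limit has first marginal $\nu\ne0$. We may assume that either $b_n\to b$, or $|b_n|\to\infty$ and $b_n/|b_n|\to v$. Put $\kappa_n=1$ in the first case and $\kappa_n=|b_n|$ in the second. In both cases the measures

$$P_n=\frac1n\sum_{j\in\mathcal C}\delta_{(z_j,\,(y_j-z_j'b_n)/\kappa_n)}$$

converge to a measure $P$ with first marginal $\nu$. Let $g_n$ be the characteristic function of $G_n$. A change of variable in $t$, together with (A′), gives

$$\iint\big|\widehat P_n(u,t)-\widehat P_n(u,0)g_n(t/\kappa_n)\big|^2\gamma_d(du)\gamma_1(dt)\le\frac{\kappa_nD(\mathcal C,b_n,G_n)^2}{n^2}\to0.$$

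Thus $\widehat\nu(u)g_n(t/\kappa_n)\to\widehat P(u,t)$ in $L^2(\gamma_{d+1})$. Since $\widehat\nu\ne0$, the functions $g_n(\cdot/\kappa_n)$ converge in $L^2(\gamma_1)$ to some $g$, and $\widehat P(u,t)=\widehat\nu(u)g(t)$ almost everywhere. By continuity of $\widehat P$ and $\widehat\nu$, we get $P=\nu\otimes G$, where $G$ is a law whose characteristic function equals $g$ almost everywhere.

If $|b_n|\to\infty$, the second coordinate equals $-z'v$ under $P$. It is also independent of $z$, so it is constant. Then $\nu$ is carried by a hyperplane, contrary to (X″). Hence $b_n\to b$ and $g_n\to g$ in $L^2(\gamma_1)$. It follows that $G_n\to G$ weakly, so $G\in\mathcal F$.

The same argument applies to the true classes, with slopes $\beta_l$ and laws $F_l$. Computing the limit of $n^{-1}\sum_je^{ity_j}\delta_{z_j}$ from both partitions gives

$$\sum_l\phi_l(t)e^{itz'\beta_l}\mu_l=\sum_{s:\,\nu_s\ne0}g_s(t)e^{itz'b_s}\nu_s\quad\text{for all }t,$$

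where $\nu_s$, $b_s$, $G_s$, and $g_s$ now denote the limits for class $s$. By Lemma A.4,

$$\sum_{l\in I_b}\mu_l\otimes F_l=\sum_{s:\,\nu_s\ne0,\ b_s=b}\nu_s\otimes G_s$$

for each true slope $b$. By (I), the right side has at least $|I_b|$ terms. Summing over $b$ gives $k\ge k_0$, a contradiction. ∎

*Remark 4.5.* Assumption (I) cannot be omitted for any procedure. Suppose that the pairs (covariate, label) are drawn independently from one distribution and that (I) fails. Then the observations have exactly the law generated by a model with fewer components, so no estimator is consistent under both models.

The errors in [2] are unimodal, and the unimodal laws form a weakly closed class $\mathcal F$. For this class, two models with a common slope meet the requirement in (I) whenever their pooled error law is not unimodal. This covers the parallel lines with intercepts $30$ and $-2$ simulated in [2], with normal or Cauchy errors. In contrast, (I) fails for intercepts $0$ and $1$ with standard normal errors and labels drawn by a fair coin.

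## 5. Two negative results

The first result explains why the measure of fit had to be changed. Recall that MR-C minimizes

$$\sum_{s=1}^k\min_{a,b}\sum_{j\in\mathcal C_s}\rho(y_j-a-z_j'b)+q(k)A_n$$

over partitions with $k\le K$ classes.

**Proposition 5.1.** *Let $\rho\ge0$ be convex and even, and vanish only at $0$. Suppose that each $F_l$ is continuous and that $\int\rho(e-a_l)F_l(de)<\infty$ for some $a_l$. If $K\ge k_0$ is fixed and $A_n=o(n)$, then MR-C selects $K$ for all large $n$, almost surely.*

*Proof.* Let $r_j$ be the residuals of a minimizing partition, and suppose that it has $k<K$ classes. Comparison with $\Pi^0$ and the strong law give $\sum_j\rho(r_j)\le Cn$ for large $n$. Hence, for some constant $L$, at most $n/4$ residuals exceed $L$ in absolute value.

Choose $h>0$ such that each $F_l$ gives mass at most $1/(8K)$ to every interval of length $2h$. The slabs $\{|y-a-z'b|\le h\}$ form a Vapnik–Chervonenkis class. The uniform strong law [17], whose symmetrization proof needs only independence, shows that eventually every slab contains at most $n/(4K)$ observations.

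Thus at least $n/2$ residuals satisfy $h<|r_j|\le L$. For a constant $c>0$, at least $cn$ of them belong to one class and lie in one interval of length $h$. Move all but one of these objects to a new class with the same slope, and shift its intercept by the midpoint of the interval. The loss falls by at least $(cn-1)\{\rho(h)-\rho(h/2)\}$, while the penalty rises by $o(n)$. This contradicts minimality. ∎

The second result shows that the threshold $\sqrt n$ in Remark 4.2 is sharp. Its proof is the standard second moment argument.

**Proposition 5.2.** *Let $d=1$, let all errors be $N(0,1)$, and fix $a>0$ and a sufficiently small $\eta>0$. Consider the designs and partitions that satisfy (X′) and $n_*\ge a\sqrt n$, and that have either one model with slope $0$ or two models with slopes $0$ and $1$. No estimator equals $k_0$ with probability tending to one uniformly over this family.*

*Proof.* Draw the $z_j$ independently and uniformly from $[0,1]$. Under $P_0$, give every object slope $0$. Under $P_1$, give each object slope $1$ independently with probability $p=2a/\sqrt n$, and slope $0$ otherwise. By the law of large numbers and the Glivenko–Cantelli theorem, the design and partition belong to the family with probability tending to one under both laws.

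A uniformly consistent estimator $\tilde k$ would therefore satisfy $P_0(\tilde k=2)\to0$ and $P_1(\tilde k=2)\to1$. However, the likelihood ratio of the observations satisfies

$$E_0(dP_1/dP_0)^2=\{1+p^2E(e^{z_1^2}-1)\}^n\le e^{8a^2}.$$

Hence $P_1(\tilde k=2)\le e^{4a^2}P_0(\tilde k=2)^{1/2}\to0$, a contradiction. ∎

The results of this paper concern exact minimizers. As with MR-C, finding one is a combinatorial problem. The constants in (4.1) are large, and no claim is made about computation or about performance in small samples.

## Appendix

**Lemma A.1.** *For $x\ge0$,*

$$P\Big\{\max_{m\le n}V_m\ge(1+x)\sqrt n\Big\}\le e^{-x^2}.$$

*Consequently, $\limsup V_n^2/(n\log\log n)\le1$ almost surely.*

*Proof.* The variable $V_n$ is the norm of a sum of $n$ independent centered vectors in the direct sum of $k_0$ copies of $L^2(\gamma_{d+1})$. An object $j\in\mathcal O_l$ contributes $e^{iu'z_j}\{e^{ite_j}-\phi_l(t)\}$ to copy $l$. Each vector has expected squared norm at most 1. Thus $EV_n\le\sqrt n$, and $(V_n)$ is a submartingale.

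Since $\int|e^{ite}-e^{it\tilde e}|^2\gamma_1(dt)=2-2e^{-|e-\tilde e|}$, changing one error changes $V_n$ by at most $\sqrt2$. The bounded differences inequality [18] gives $E\exp\{\lambda(V_n-EV_n)\}\le\exp(n\lambda^2/4)$. Doob's inequality with $\lambda=2x/\sqrt n$ proves the first assertion.

For the second, fix $\tau>1$, and take $n=\lceil\tau^r\rceil$ and $x^2=\tau\log\log n$. The Borel–Cantelli lemma bounds the upper limit by $\tau^2$. Let $\tau\downarrow1$. ∎

**Lemma A.2.** *Let $Y$ be a smooth map from $[0,1]$ to a Hilbert space, and suppose that $\|Y^{(r)}(t)\|\le C_0\sum_{a<r}\|Y^{(a)}(t)\|$ for all $t$. Then*

$$\max_{a\le r}\ \sup_t\|Y^{(a)}(t)\|\le C\int_0^1\|Y(t)\|\,dt,$$

*where $C$ depends only on $r$ and $C_0$.*

*Proof.* The embedding $C^r[0,1]\subset C^{r-1}[0,1]$ is compact. Hence, for every $\epsilon>0$, scalar functions satisfy

$$\|f\|_{C^{r-1}}\le\epsilon\sup|f^{(r)}|+C_\epsilon\int_0^1|f|.$$

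Apply this to $f=\langle Y,v\rangle$ and take the supremum over unit vectors $v$. For small $\epsilon$, the hypothesis allows the term containing $Y^{(r)}$ to be absorbed into the left side. This bounds the derivatives of order less than $r$, and the hypothesis then bounds $Y^{(r)}$. ∎

**Lemma A.3.** *Let $m\ge1$, and let $\mu$ be a finitely supported probability measure on $\mathbb R^d$. Suppose that, for any $((m+1)!)^2$ hyperplanes, $\mu$ gives mass at least $\eta$ to the points of norm at most $1/\eta$ whose distance from each hyperplane is at least $\eta$.*

*Let $\alpha_1,\dots,\alpha_m$ be arbitrary finitely supported complex measures, and let $v_1,\dots,v_m\in\mathbb R^d$ have norm at most 1. Put $\alpha_s(t)=e^{itz'v_s}\alpha_s$ and*

$$\varepsilon=\int_0^1\operatorname{dist}\big(\mu,\operatorname{span}\{\alpha_1(t),\dots,\alpha_m(t)\}\big)\,dt.$$

*If $0<\delta\le1$ and $|v_s|\ge\delta$ for $s\ge2$, then $|v_1|\le C\delta^{-N}\varepsilon$. The constants $C$ and $N$ depend only on $d$, $m$, and $\eta$.*

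*Proof.* The positive constants $c$, $C$, and $N$ may change from line to line.

*Step 1: reductions.* Multiply all the measures by a fixed smooth cutoff with values in $[0,1]$, equal to 1 for $|z|\le1/\eta$ and to 0 for $|z|\ge2/\eta$. By (2.2), this increases $\varepsilon$ by at most a constant factor. The measure $\mu$ now has mass at most 1 and retains the hyperplane property. All measures below are supported in fixed balls.

Choose a largest subfamily of the $\alpha_s(t)$ that is linearly independent for some $t\in[0,1]$. Its Gram determinant is analytic in $t$, so it is independent for all but finitely many $t\in[0,1]$. By maximality it has the same span as the whole family at those $t$. We may therefore discard the other members without changing $\varepsilon$.

If no member remains, then $\varepsilon=\|\mu\|\ge c$ by (2.3), and the lemma holds. Otherwise let $m$ denote the number remaining, and keep the original first member first if it remains. Put $\alpha_0=\mu$, $v_0=0$, and $I=\{s:|v_s|<\delta/2\}$. Then $I=\{0\}$ or $I=\{0,1\}$, and in both cases

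$$|v_s-v_{s'}|\ge\delta/2\qquad(s\in I,\ s'\notin I). \tag{A.1}$$

When $I=\{0\}$ we shall prove $1\le C\delta^{-N}\varepsilon$, which suffices because the original $v_1$ has norm at most 1.

*Step 2: two determinants.* Let $\sigma$ run over the permutations of $\{0,\dots,m\}$, and define a measure in the variables $\zeta_0,\dots,\zeta_m\in\mathbb R^d$ by

$$W(t)=\sum_\sigma\operatorname{sgn}(\sigma)\,\alpha_{\sigma(0)}(t)\otimes\cdots\otimes\alpha_{\sigma(m)}(t).$$

Define $w(t)$ in the same way from $\alpha_1(t),\dots,\alpha_m(t)$. It is not identically zero. After rescaling $\alpha_1$, we may assume that $\max_{[0,1]}\|w(t)\|=\|w(t_0)\|=1$.

The measure $W(t)$ is unchanged if $\mu$ is replaced by $\mu-\xi$, with $\xi$ in the span of $\alpha_1(t),\dots,\alpha_m(t)$. Grouping terms by the position of this factor gives $\|W(t)\|\le(m+1)\|\mu-\xi\|\,\|w(t)\|$. Hence

$$\int_0^1\|W(t)\|\,dt\le(m+1)\varepsilon.$$

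The term indexed by $\sigma$ depends on $t$ only through the factor $e^{it\lambda_\sigma}$, where $\lambda_\sigma=\sum_j\zeta_j'v_{\sigma(j)}$. With $T=-i\,d/dt$, it follows that $\prod_\sigma(T-\lambda_\sigma)W=0$. The coefficients of this differential equation are polynomials in the $\zeta_j$ of bounded degree and with bounded coefficients. They are therefore bounded multipliers by (2.2). The same reasoning applies to $w$. Lemma A.2 gives

$$\sup_t\|W^{(a)}(t)\|\le C\varepsilon\quad(a\le(m+1)!),\qquad \sup_t\|w^{(1)}(t)\|\le C. \tag{A.2}$$

*Step 3: separating the frequencies.* Take a smooth partition of unity on a fixed ball containing the support of $w$. It can be chosen with at most $C\delta^{-dm}$ members, each supported in a ball of radius $\eta\delta/(16m)$ and having derivatives of order $a$ bounded by $C_a\delta^{-a}$. By the triangle inequality, some member $\varphi$ satisfies $\|\varphi w(t_0)\|\ge c\delta^{dm}$. By (2.2) and (A.2), there is $h=c\delta^{2dm}\le\eta/2$ such that

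$$\|\varphi w(t)\|\ge c\delta^{dm}\qquad(t\in[0,1],\ |t-t_0|\le h). \tag{A.3}$$

Let $\Sigma_1=\{\sigma:\sigma(0)\in I\}$, and let $\Sigma_2$ consist of the other permutations. Fix $(\zeta_1,\dots,\zeta_m)$ at the center of the ball supporting $\varphi$. For $\sigma\in\Sigma_1$ and $\tau\in\Sigma_2$, the difference $\lambda_\sigma-\lambda_\tau$ is then an affine function of $\zeta_0$. By (A.1), its gradient has norm at least $\delta/2$. The zero sets of these functions are at most $((m+1)!)^2/4$ hyperplanes.

Choose a smooth function $\chi(\zeta_0)$ with values in $[0,1]$ and derivatives bounded by constants. Let it vanish within $\eta/2$ of these hyperplanes and equal 1 at distance at least $\eta$ from all of them. Then $\int\chi\,d\mu\ge\eta$. On the support of $\chi\otimes\varphi$,

$$|\lambda_\sigma-\lambda_\tau|\ge\frac{\eta\delta}4-2m\cdot\frac{\eta\delta}{16m}=\frac{\eta\delta}8\qquad(\sigma\in\Sigma_1,\ \tau\in\Sigma_2). \tag{A.4}$$

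Write $W=W_1+W_2$ according to $\Sigma_1$ and $\Sigma_2$. Put

$$p_a(X)=\prod_{\sigma\in\Sigma_a}(X-\lambda_\sigma)\quad(a=1,2),\qquad R=\prod_{\sigma\in\Sigma_1,\ \tau\in\Sigma_2}(\lambda_\sigma-\lambda_\tau).$$

The resultant identity gives $u_1p_1+u_2p_2=R$ with $\deg u_2<\deg p_1$, where the coefficients of $u_1$ and $u_2$ are universal polynomials in the $\lambda_\sigma$. If $\Sigma_2$ is empty, take $u_1=0$ and $u_2=R=1$. Since $p_a(T)W_a=0$, we obtain

$$RW_1=u_2(T)p_2(T)W.$$

By (A.4), the function $(\chi\otimes\varphi)/R$, extended by zero, is smooth and is a multiplier of norm at most $C\delta^{-N}$. Together with (A.2), this gives

$$\|(\chi\otimes\varphi)W_1(t)\|\le C\delta^{-N}\varepsilon\qquad(0\le t\le1). \tag{A.5}$$

*Step 4: the case $I=\{0\}$.* Here $W_1(t)=\mu\otimes w(t)$. By (2.3), $\|\chi\mu\|\ge c$. Thus (A.3) and (A.5) at $t_0$ give $1\le C\delta^{-N}\varepsilon$.

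*Step 5: the case $I=\{0,1\}$.* We may assume that $v_1\ne0$. Now $W_1(t)=\mu\otimes w(t)+\alpha_1(t)\otimes\tilde w(t)$ for some measure $\tilde w(t)$. In (A.5), project the first tensor factor onto the orthogonal complement of $\chi\alpha_1(t)$. By (A.3),

$$\operatorname{dist}\big(\chi\mu,\ \mathbb C\chi\alpha_1(t)\big)\le C\delta^{-N}\varepsilon\qquad(t\in[0,1],\ |t-t_0|\le h).$$

Choose $t_1\in[0,1]$ with $|t_1-t_0|=h$, and put $\xi_a=e^{-it_az'v_1}\chi\mu$ for $a=0,1$. Both measures have norm at most 1. By (2.2), both lie within $C\delta^{-N}\varepsilon$ of the same subspace $\mathbb C\chi\alpha_1$, which has dimension at most one. Therefore

$$\|\xi_0\otimes\xi_1-\xi_1\otimes\xi_0\|\le C\delta^{-N}\varepsilon.$$

Put $x=(z-\tilde z)'v_1/|v_1|$. With respect to $\chi\mu(dz)\,\chi\mu(d\tilde z)$, the measure on the left has density

$$\pm2i\,e^{-i(t_0+t_1)(z+\tilde z)'v_1/2}\sin(h|v_1|x/2).$$

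Integrate $x\,e^{i(t_0+t_1)(z+\tilde z)'v_1/2}$ against this measure and use (2.3). On the support, $h|x|\le2$, so $2x\sin(h|v_1|x/2)\ge h|v_1|x^2/2$. Hence

$$h|v_1|\iint x^2\,\chi\mu(dz)\,\chi\mu(d\tilde z)\le C\delta^{-N}\varepsilon.$$

For each $\tilde z$, add the hyperplane $\{z:x=0\}$ to those of Step 3. The hypothesis on $\mu$ shows that the integral over $z$ is at least $\eta^3$, so the double integral is at least $\eta^4$. Since $h=c\delta^{2dm}$, the lemma follows. ∎

**Lemma A.4.** *Let $\nu_1,\dots,\nu_r$ be finite signed measures on $\mathbb R^d$ whose total variations vanish on hyperplanes. Let $G_s$ be laws with characteristic functions $g_s$, and let $b_s\in\mathbb R^d$. If $\sum_sg_s(t)e^{itz'b_s}\nu_s=0$ for all $t$, then $\sum_{s:\,b_s=b}\nu_s\otimes G_s=0$ for every $b$.*

*Proof.* For each distinct slope, choose a basis of the span of the $\nu_s$ with that slope. List all the basis elements as $f_1\nu,\dots,f_m\nu$, where $\nu=\sum_s|\nu_s|$, and denote their slopes by $c_1,\dots,c_m$.

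Expand $\det[f_a(\zeta_j)e^{it\zeta_j'c_a}]_{a,j\le m}$ along the blocks of rows with equal slopes. Each allocation of columns to blocks contributes a signed product of minors of $[f_a(\zeta_j)]$, multiplied by $e^{it\lambda}$, where $\lambda$ is a linear form in $(\zeta_1,\dots,\zeta_m)$. Different allocations give different forms. Since $\nu$ vanishes on hyperplanes, these forms take distinct values $\nu^{\otimes m}$-almost everywhere.

The functions in each block are linearly independent. So, for a fixed allocation, the product of minors is nonzero on a set of positive measure. At almost every point of this set, the determinant is a nonzero exponential polynomial in $t$ and has countably many zeros. By Fubini's theorem, the measures $e^{itz'c_a}f_a\nu$ are linearly independent for almost every $t$.

It follows that $\sum_{s:\,b_s=b}g_s(t)\nu_s=0$ for almost every $t$, and hence for every $t$ by continuity. Uniqueness of Fourier transforms completes the proof. ∎

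## References

[1] Q. Shao and Y. Wu, "A consistent procedure for determining the number of clusters in regression clustering," *Journal of Statistical Planning and Inference*, vol. 135, pp. 461–476, 2005.

[2] C. R. Rao, Y. Wu, and Q. Shao, "An M-estimation-based procedure for determining the number of regression models in regression clustering," *Journal of Applied Mathematics and Decision Sciences*, Article ID 37475, 2007.

[3] G. Qian, Y. Wu, D. Ferrari, P. Qiao, and F. Hollande, "Semisupervised clustering by iterative partition and regression with neuroscience applications," *Computational Intelligence and Neuroscience*, Article ID 4037380, 2016.

[4] P. Bryant and J. A. Williamson, "Asymptotic behaviour of classification maximum likelihood estimates," *Biometrika*, vol. 65, pp. 273–281, 1978.

[5] C. Keribin, "Consistent estimation of the order of mixture models," *Sankhyā, Series A*, vol. 62, pp. 49–66, 2000.

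[6] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Transactions on Information Theory*, vol. 59, pp. 1115–1128, 2013.

[7] H. D. Nguyen and T. Nguyen, "Modifications of the BIC for order selection in finite mixture models," arXiv:2506.20124.

[8] E. Gassiat and Z. Naulet, "Minimax estimation of the order of separated Gaussian location mixtures," arXiv:2612.04129.

[9] C. Hennig, "Identifiability of models for clusterwise linear regression," *Journal of Classification*, vol. 17, pp. 273–296, 2000.

[10] D. R. Hunter and D. S. Young, "Semiparametric mixtures of regressions," *Journal of Nonparametric Statistics*, vol. 24, pp. 19–38, 2012.

[11] Y. Ma, S. Wang, L. Xu, and W. Yao, "Semiparametric mixture regression with unspecified error distributions," arXiv:1811.01117.

[12] Y. Kitamura and L. Laage, "Nonparametric analysis of finite mixtures," arXiv:1811.02727.

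[13] A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf, "Measuring statistical dependence with Hilbert–Schmidt norms," in *Algorithmic Learning Theory*, pp. 63–77, 2005.

[14] J. Mooij, D. Janzing, J. Peters, and B. Schölkopf, "Regression by dependence minimization and its application to causal inference in additive noise models," in *Proceedings of the 26th International Conference on Machine Learning*, pp. 745–752, 2009.

[15] E. Sgouritsa, D. Janzing, J. Peters, and B. Schölkopf, "Identifying finite mixtures of nonparametric product distributions and causal inference of confounders," arXiv:1309.6860.

[16] J. Henna, "On estimating of the number of constituents of a finite mixture of continuous distributions," *Annals of the Institute of Statistical Mathematics*, vol. 37, pp. 235–240, 1985.

[17] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, pp. 264–280, 1971.

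[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.
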